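# Learning Evolving Labels on Obliviously Changing Networks via Noisy Local Probing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ vertices carries a binary label, known at time $0$, which flips with probability $\frac1{2n}$ at every step. An algorithm may probe $k$ edges per step. A probe reports whether the endpoints agree, and is wrong with a fixed probability $0<\alpha<\frac12$. Jayaram studied this problem on a fixed graph and proposed letting the topology evolve as well.

We determine the optimal error when the topology evolves independently of the labels and of the algorithm. The graph may be replaced arbitrarily at every step, provided that the union of any $\tau$ consecutive graphs is connected. For $k\log k\le n$, our algorithm has $O(\tau n/k)$ expected errors at every time $t\le e^n$, and step $t$ takes time polynomial in $n$ and $t$. For $\tau\le k\le n/4$ we prove a matching worst-case lower bound. No expansion, degree bound or persistence of edges is needed.

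The independence assumption cannot be dropped. We exhibit a path whose order depends on the label history, and which changes $O(1)$ edges per step in expectation, on which $o(\log n)$ probes per step eventually do no better than guessing, up to $o(n)$ errors.

## 1 Introduction

It is often easier to compare two neighboring objects than to classify either one. Globerson, Roughgarden, Sontag and Yildirim [4] studied the recovery of static binary labels from noisy comparisons. They showed that the answer depends on the graph: approximate recovery is possible on grids and expanders, and impossible on paths.

Jayaram [1] moved this problem into the evolving data framework of [2], where the labels drift and only $k$ comparisons are allowed per step. For noiseless probes, his algorithm walks along a Hamiltonian cycle. For noisy probes, his bounds require $k=\Omega(\log n/(1-\lambda_2))$, where $1-\lambda_2$ is the spectral gap, and noise $\alpha=O(1/k)$. Both algorithms use one fixed graph. Other evolving graph problems, with different kinds of queries, are treated in [3, 5].

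The introduction of [1] ends by proposing models in which the topology and the labels both change. This is the natural setting for contact networks and mobile sensors, where a pair that can be compared now may never meet again. We study it under two standard connectivity assumptions: every graph is connected [6], or, more generally, the graphs in every short window are jointly connected [7].

### 1.1 Results & Techniques

The algorithm knows the initial labels and sees the current graph, but not the future ones. A graph sequence is *oblivious* if it is independent of the label flips, the noise and the algorithm's coins. It is *$\tau$-connected* if the union of any $\tau$ consecutive graphs is connected. The noise $0<\alpha<\frac12$ is fixed and known, and constants depend only on $\alpha$.

**Theorem (10).** *Let $k\log k\le n$. There is an algorithm with $k$ probes per step which, on every oblivious $\tau$-connected sequence, has $O(\tau n/k)$ expected errors at every time $t\le e^n$. Step $t$ takes time polynomial in $n$ and $t$.*

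Theorem 1 gives the matching lower bound for $\tau\le k\le n/4$. In particular, if the sequence is oblivious and every graph is connected, a constant number of probes per step keeps 99% of the labels correct in expectation for exponentially long. At the price of a factor $\log(k/\tau)$ we also get an exponential tail bound.

**Theorem (6a).** *Let $2\tau\le k\le n$ and $K=k/\tau$. On every oblivious $\tau$-connected sequence, at every time $t\le e^n$, Algorithm 1 has more than $Cn\frac{\log K}{K}+u$ errors with probability at most $e^{-u}$.*

These guarantees fail if the topology may depend on the labels.

**Theorem (11).** *There is a random sequence of paths, correlated with the label flips, with the following property. For every $\varepsilon>0$ there are $\gamma,L>0$ such that, for large $n$, every algorithm with $k\le\gamma\log n$ has at least $(\frac12-\varepsilon)n$ expected errors at every time $t\ge Ln$.*

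Our first algorithm probes one spanning tree after another and decodes the whole history at once. Decoding in space-time is borrowed from fault-tolerant memories [8], and charging errors to noisy cuts follows [4]. The difficulty is that an adversary designs the space-time graph, so planarity and short cycles are not available for counting cuts. We show that this graph nevertheless satisfies a two-dimensional isoperimetric inequality.

Whether such inequalities control cuts is closely tied to a percolation question of Benjamini and Schramm [9]. Easo, Severo and Tassion [10] related cut counting to percolation. Hartarsky, Severo and Teixeira [11] derived percolation from weighted isoperimetry; see also the 2026 notes cited there. We claim no novelty for that principle. We need a finite version with an arbitrarily small exponent and a polynomial-time sampler, and we prove one using random Steiner trees.

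Our second algorithm removes the factor $\log K$ by screening vertices adaptively. It uses repetition counts that grow from stage to stage, as in Feige, Raghavan, Peleg and Upfal [12], and is similar in spirit to change detection with observation control [13]. Theorem 11 embeds the noisy parity problem of [12].

## 2 Oblivious Topologies

### 2.1 The model

Let $|V|=n\ge3$, and let $x_0\in\{0,1\}^V$ be known. Step $t\ge1$ proceeds as follows.

- Each label flips independently with probability $\frac1{2n}$, giving $x_t$.
- The algorithm is shown a graph $G_t$ on $V$ and probes at most $k$ of its edges.
- A probe of $uv$ returns $x_t(u)\oplus x_t(v)$, inverted with probability $\alpha$. The inversions are independent over pairs (edge, step). As in [1], repeating a probe within a step gives nothing new.
- The algorithm outputs $h_t$, and has $\|h_t-x_t\|_1$ errors.

In Sections 2 and 3 the sequence is oblivious and $\tau$-connected. By conditioning, we treat it as deterministic. Logarithms are natural unless marked otherwise.

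We begin with the lower bound, which adapts Theorem 1 of [1].

**Theorem 1.** *Let $\tau\le k\le n/4$, and suppose that $G_t$ has no edges unless $\tau$ divides $t$. Every algorithm has at least $\frac{\tau n}{64k}$ expected errors at every time $t\ge n$. For $\tau=1$ this applies to every oblivious sequence.*

*Proof.* In the last $T=\tau\lfloor n/4k\rfloor$ steps, probes touch at most $n/2$ vertices. Fix $v$, and fix all randomness except the flips of $v$ in this window. Those flips do not affect whether $v$ is touched in the window. If it is not touched, they do not affect $h_t(v)$ either. Then $h_t(v)$ is wrong with probability at least $\frac12(1-(1-\frac1n)^T)\ge\frac T{4n}$. Summing over $v$ gives at least $T/8\ge\frac{\tau n}{64k}$. ■

**Remark 1.** From now on $K=k/\tau$ and $k\le n$. Our error upper bounds are trivial for bounded $K$, so we assume that $K$ exceeds a large constant. The constant $C$ may change from line to line.

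### 2.2 Intuition

On a fixed graph, noise can be reduced by returning to the same edge. Here that edge may be gone. What we can always do is assemble a spanning tree over $O(n/K)$ steps, taking edges as they appear.

One noisy tree says little about distant vertices. However, only an $O(1/K)$ fraction of the labels change between consecutive trees. Suppose a false history differs from the truth on $w<n$ vertices during $r$ trees. It must disagree with the truth about at least $w$ flips, and about at least one probe or flip within each of the $r$ trees. So an error of volume about $wr$ has a boundary of size at least $\max(w,r)$. This is the only geometric fact we use.

### 2.3 The Spanning Trees Algorithm

Divide time into *blocks* of $\tau$ steps. Algorithm 1 uses the odd blocks, and the even blocks are reserved for Section 3. A *round* consists of $2\lceil(n-1)/k\rceil$ blocks.

**Definition 1.** The *probe graph* $H$ has a root $\rho$ and one *column* for each $v\in V$. The column of $v$ is a path that starts at $\rho$, has one node for each probe involving $v$ so far, in order, and ends in a *tip* $v^*$. Column edges are *vertical*. The two nodes of a probe are joined by a *horizontal* edge. Every node other than $\rho$ has degree at most $3$.

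**Definition 2.** A horizontal edge has the probe's answer as its *value*, and has weight $\theta=\log\frac{1-\alpha}\alpha$. A vertical edge has weight $\log K$. Its value is $0$, except that the first edge of column $v$ has value $x_0(v)$.

A *labeling* $y$ assigns bits to nodes, with $y(\rho)=0$. It *violates* an edge if the XOR of the endpoint bits differs from the value. Its *cost* is the total weight of the edges it violates.

**Algorithm 1** (Spanning Trees)

1. At the start of each round, begin an empty forest on $V$.
2. In each odd block, scan the edges as they appear, in a fixed order within each step. If an edge joins two components of the forest, probe it and add it. Stop after $k$ probes in the block.
3. At each time $t$, find a labeling $y$ of minimum cost and output $g_t(v)=y(v^*)$. Ties may be broken using the answers and private coins.

If an odd block makes fewer than $k$ probes, then the forest is spanning, because the edges of the block form a connected graph. Hence every complete round probes a spanning tree of $V$. The graph $H$ does not depend on the answers, and it has at most $e^{3n}$ nodes when $t\le e^n$.

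The *true labeling* $x$ gives each node the label of its vertex at the time of the probe, or at the current time for a tip. Call an edge *corrupted* if $x$ violates it. Edges are corrupted independently. A horizontal edge is corrupted with probability $\alpha$. A vertical edge spans at most two rounds, hence at most $8n/K$ steps, so it is corrupted with probability at most $4/K$.

Everything below applies to $H$ after any number of probes, up to time $e^n$.

### 2.4 Counting cuts in the probe graph

For a set $S$ of non-root nodes, let $\partial S$ be its edge boundary. Let $f(S)$ and $b(S)$ count the vertical and horizontal edges of $\partial S$. Call $S$ a *bond* if it is nonempty and both $S$ and its complement are connected. Every edge boundary is a disjoint union of boundaries of bonds.

Define $a>0$ by $e^{-16a}=2\sqrt{\alpha(1-\alpha)}$. Let $W=2^{j_0}$ be a constant, to be chosen in Lemma 4. Give vertical edges *capacity* $c_e=W$ and horizontal edges capacity $c_e=1$. Write $c(S)=Wf(S)+b(S)$.

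**Lemma 2.** *Every nonempty set $S$ of non-root nodes has $f(S)\ge1$, and so $c(S)\ge W$. If $c(S)<nW$, then $|S|\le4c(S)^2$.*

*Proof.* Every column meeting $S$ contains a vertical edge of $\partial S$. So $f(S)\ge1$, and $S$ meets at most $f(S)$ columns.

Let $m=|\partial S|$ and suppose $c(S)<nW$. Then $S$ misses some column. The nodes of a complete round induce a connected subgraph that meets every column. If this subgraph meets $S$, it therefore contains an edge of $\partial S$. These subgraphs are disjoint, so $S$ meets at most $m$ complete rounds and one incomplete round.

In each round, the horizontal edges inside $S$ correspond to a forest on at most $m$ vertices, so there are at most $m-1$ of them. Each node of $S$ is a tip, an endpoint of a horizontal edge of $\partial S$, or an endpoint of a horizontal edge inside $S$. Thus
$$|S|\le2m+2(m+1)(m-1)\le4m^2\le 4c(S)^2.\qquad■$$

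Let $J$ be the largest integer with $2^J\le nW$. For a spanning tree $T$ of $H$ rooted at $\rho$, let $T_u$ be the set of descendants of $u$, including $u$.

**Lemma 3.** *There are numbers $s_{j_0}\le\dots\le s_J$, with $\log s_j=O(j^2)$ for $j<J$ and $\log s_J\le3n$, for which the following holds. One can sample in polynomial time a spanning tree $T$ of $H$, and a level in $\{j_0,\dots,J\}$ for each non-root node, such that:*

*(a) a node $u$ of level $j$ has $|T_u|\le s_j$;*

*(b) each edge $e$ is the parent edge of a node of level $j$ with probability at most $4c_e2^{-j}$.*

*The implied constant is absolute.*

*Proof.* We first describe how to *chop* a subtree of $H$ containing $\rho$ at size $N$. Repeatedly detach a minimal descendant subtree that is rooted at a non-root node and has at least $N$ nodes. Non-root nodes have at most two children, so each of these *full pieces* has fewer than $2N$ nodes. Each remaining branch at $\rho$, together with $\rho$, is a *root piece*, and has at most $N$ nodes.

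Put $q_j=4^{j+1}$ and $N_j=8^{j+1}$. We build random trees $B_{j_0},\dots,B_J$, each containing $\rho$, such that
$$\Pr[e\in B_j]\le4c_e2^{-j}.\tag{1}$$
By Lemma 2, the vector $z_e=c_e/W$ puts mass at least $1$ on every cut. Theorem 12 in the Appendix therefore gives a spanning tree $B_{j_0}$ satisfying (1).

Given $B_{j-1}$, chop it at size $N_j$ and choose a uniformly random *terminal* in each full piece. Separately, chop a fixed spanning tree of $H$ at size $q_j$. Mark the edges of every piece of this second tree that contains a terminal. Each node is a terminal with probability at most $1/N_j$, so each edge is marked with probability at most $2q_j/N_j=2^{-j}$. Set
$$z_e=c_e2^{-j}+\mathbf 1[e\text{ is marked}].$$

Suppose $S$ contains a terminal and avoids $\rho$. If the marked piece of that terminal is not contained in $S$, a marked edge lies in $\partial S$. Otherwise the piece is full, so $|S|\ge q_j$, and Lemma 2 gives $c(S)\ge2^j$. In both cases $z(\partial S)\ge1$. Theorem 12 gives a tree $B_j$ that contains $\rho$ and the terminals and satisfies (1).

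The level of $u$ is the largest $j$ with $u\in B_j$. If $j=J$, the parent of $u$ is its next node toward $\rho$ in $B_J$. If $j<J$, consider the piece of $B_j$ containing $u$. The parent of $u$ is its next node toward the terminal of that piece, or toward $\rho$ in a root piece. The node $u$ is not itself that terminal, since $u\notin B_{j+1}$.

Along parent pointers the level never decreases. While it stays constant, we remain in one piece and approach its target. So the pointers form a spanning tree $T$ rooted at $\rho$, and (b) follows from (1).

For (a), let $u$ have level $j<J$. Its descendants of level $j$ lie in one piece, and each has at most two children of lower level. Hence we may take $s_{j_0-1}=1$, $s_j=\min(|H|,6N_{j+1}s_{j-1})$ for $j<J$, and $s_J=|H|$. ■

**Lemma 4.** *If $W$ is a large enough constant, there is a polynomial-time randomized procedure which, given a node $o$, outputs each bond $S\ni o$ with probability at least $e^{-ac(S)}$. In particular,*
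$$\sum_{\text{bonds }S\ni o}e^{-ac(S)}\le1.\tag{2}$$

*Proof.* Sample $T$ as in Lemma 3. The ancestors of a node include the node itself and exclude $\rho$. Start with $X=\emptyset$. A node is *active* if it is $o$ or an endpoint of an edge of the current $\partial X$.

While some active node has an unexamined ancestor, examine one such ancestor $u$ of the highest possible level $j$, breaking ties in a fixed way. *Accept* $u$ with probability $p_j=2^{-j}/(7s_j^2)$, and in that case replace $X$ by $X\triangle T_u$. When no such ancestor remains, output $X$.

Fix a bond $S\ni o$ and put $M=c(S)$. Let $U$ be the set of nodes whose parent edge lies in $\partial S$, so $|U|\le M$. A node is in $S$ exactly when an odd number of its ancestors are in $U$. Consider the run that accepts an examined node exactly when it is in $U$. During this run,
$$\text{every node of }X\triangle S\text{ has an unexamined ancestor in }U.\tag{3}$$

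*This run outputs $S$.* At the end, (3) shows that no active node is in $X\triangle S$. So $o\in X$ and $\partial X\subseteq\partial S$. The components of $H-\partial S$ are $S$ and its complement, and $\rho\notin X$. Hence $X=S$.

*This run examines at most $7Ms_j^2$ nodes of level $j$.* Suppose such a node is examined as an ancestor of the active node $v$. At most $2M+1$ nodes $v$ are equal to $o$ or incident to $\partial S$.

Any other $v$ is an endpoint of an edge of $\partial X\setminus\partial S$. One endpoint of that edge is in $X\triangle S$, so by (3) it has an unexamined ancestor $w\in U$. That endpoint is active, so the priority rule forces $w$ to have level at most $j$. Thus $v$ lies in or next to a set $T_w$ with $w\in U$ and $|T_w|\le s_j$. Over the whole run, at most $4Ms_j$ nodes have this property.

Finally, each $v$ has at most $s_j$ ancestors of level $j$, since they all lie in the subtree of the highest one. The total is at most $(2M+1+4Ms_j)s_j\le7Ms_j^2$.

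Now let $m_j$ count the nodes of level $j$ in $U$. Given $T$, the procedure follows this run with probability at least
$$\prod_jp_j^{m_j}(1-p_j)^{7Ms_j^2}\ge\exp\Big(-\sum_j\big(m_j\log\tfrac1{p_j}+2M2^{-j}\big)\Big).$$
Lemma 3(b) gives $\mathbb E m_j\le4M2^{-j}$. By Jensen's inequality, $S$ is output with probability at least $e^{-\kappa M}$, where
$$\kappa=\sum_{j=j_0}^J2^{-j}\big(2+4\log\tfrac1{p_j}\big)=O\Big(\sum_{j\ge j_0}j^22^{-j}+n2^{-J}\Big)=O\Big(\frac{\log^2W}W\Big).$$
Choose $W$ so that $\kappa\le a$. ■

### 2.5 Analysis of Algorithm 1

Let $\Delta(S)$ be the weight of the corrupted edges of $\partial S$ minus the weight of its other edges. Call a bond *bad* if $\Delta(S)\ge-\theta$. Bonds with disjoint boundaries are bad independently.

**Fact 1.** *Let $y$ have cost within $\theta$ of the minimum, and let $D$ be the set of nodes where $y\ne x$. Every bond $S$ with $\partial S\subseteq\partial D$ is bad.*

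Indeed, on $\partial D$ the labeling $y$ violates exactly the uncorrupted edges. So inverting $y$ on $S$ changes its cost by $\Delta(S)$.

**Lemma 5.** *Every bond satisfies*
$$\Pr[S\text{ bad}]\le(C/\sqrt K)^{f(S)}e^{-16ac(S)}.\tag{4}$$
*Moreover, there is $\eta=O(\frac{\log K}K)$ such that for every $v$, summing over bonds,*
$$\sum_{S\ni v^*,\,f(S)\ge2}e^{f(S)}\Pr[S\text{ bad}]\le\frac CK,\qquad\sum_{S\ni v^*}e^{f(S)}\Pr[S\text{ bad}]\le\eta.$$

*Proof.* In $\mathbb Ee^{\Delta(S)/2}$, a horizontal edge contributes a factor $e^{-16a}$. A vertical edge contributes at most $\frac4K\sqrt K+\frac1{\sqrt K}=\frac5{\sqrt K}$. Markov's inequality gives (4), since $f(S)\ge1$ and $W$ is constant. The first sum is then bounded by (2) and (4).

A bond $S\ni v^*$ with $f(S)=1$ is a final segment of column $v$. There is at most one for each value of $b(S)$. If it is bad, then either its vertical boundary edge is corrupted, or the horizontal part $\Delta'$ of $\Delta(S)$ is at least $\log K-\theta$. Since $\mathbb Ee^{\Delta'}=1$, this has probability at most $(4+e^\theta)/K$. Together with (4), these bonds contribute
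$$O\Big(\sum_{b\ge0}\min(1/K,e^{-16ab})\Big)=O\Big(\frac{\log K}K\Big).\qquad■$$

**Theorem 6.** *Let $2\tau\le k\le n$ and $t\le e^n$, and let the sequence be oblivious and $\tau$-connected. Put $A=\{v:g_t(v)\ne x_t(v)\}$. With $\eta=O(\frac{\log K}K)$:*

*(a) $\Pr[|A|>\eta n+u]\le e^{-u}$ for all $u\ge0$.*

*(b) There is a partition $A=A_1\cup A_2$, determined by the history up to time $t$, such that for all vertices $w\ne v$,*
$$\Pr[v\in A]\le\eta,\qquad\Pr[v\in A_2]\le C/K,\qquad\Pr[v\in A_1,\ w\in A]\le\eta^2.$$

*Proof.* Let $D$ be the set of nodes where the chosen labeling is wrong. Let $O$ be the component of $\rho$ in $H-D$, and call the components of $H-O$ *hulls*. The hulls cover $D$. Each hull is adjacent to $O$ and to no other hull, so hulls are bonds with disjoint boundaries. Their boundaries lie in $\partial D$, so they are bad by Fact 1.

A hull $S$ contains at most $f(S)$ tips. Assign to each hull that contains a tip one of its tips. Summing over all possible such families and using independence gives
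$$\mathbb Ee^{|A|}\le\prod_v\Big(1+\sum_{S\ni v^*}e^{f(S)}\Pr[S\text{ bad}]\Big)\le e^{\eta n}.$$
This proves (a).

Put $v\in A$ in $A_1$ if the hull containing $v^*$ has $f=1$, and in $A_2$ otherwise. The first two bounds of (b) follow from Lemma 5. A hull with $f=1$ meets only one column. So if $v\in A_1$ and $w\in A$, then $v^*$ and $w^*$ lie in two bad bonds with disjoint boundaries. This has probability at most $\eta^2$. ■

### 2.6 Running time

Finding a labeling of minimum cost is NP-hard on general inputs. Here, however, each new probe is very likely to change the optimum by a single small bond, which Lemma 4 can find.

**Theorem 7.** *For $K$ above a constant, Algorithm 1 has a randomized implementation whose step $t$ takes time polynomial in $n$ and $t$. With probability at least $1-1/n$, it holds a labeling of minimum cost at all times $t\le e^n$.*

*Proof.* Suppose $y$ is optimal before the $i$-th probe. Insert the two new nodes, giving each the label of its tip. Then $y$ is still optimal. After adding the new horizontal edge $e$, it is within $\theta$ of optimal.

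Take a new optimum, and decompose the boundary of the set where it differs from $y$ into boundaries of bonds. The change in cost is additive over these bonds. A bond whose boundary avoids $e$ cannot lower the cost. Hence either $y$ is optimal, or inverting $y$ on a single bond $S$ with $e\in\partial S$ gives an optimum $y'$.

In the second case, let $D$ and $D'$ be the sets where $y$ and $y'$ are wrong. Since $\partial S\subseteq\partial D\cup\partial D'$, one of these two boundaries covers half the capacity of $\partial S$. By Fact 1, there is then a family of bad bonds of total capacity at least $c(S)/2$, whose boundaries are disjoint and all meet $\partial S$.

For a fixed $S$, such a family exists with probability at most
$$e^{-4ac(S)}\prod_{e'\in\partial S}\Big(1+\sum_{S':\,e'\in\partial S'}e^{8ac(S')}\Pr[S'\text{ bad}]\Big).$$
By (2) and (4), each inner sum is at most $2C/\sqrt K\le a$. So the probability is at most $e^{-3ac(S)}$. Applying (2) at both endpoints of $e$, the required bond has capacity above $M$ with probability at most $2e^{-2aM}$.

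Choose $M$ with $e^{2aM}=8ni^2$. Run the procedure of Lemma 4 from each endpoint of $e$, $\lceil e^{aM}\log(4ni^2)\rceil$ times. Keep the cheapest labeling among $y$ and its inversions on the sets produced. A given bond of capacity at most $M$ is missed with probability at most $1/(4ni^2)$. The total failure probability is at most $\sum_i1/(2ni^2)<1/n$. ■

## 3 Adaptive Probes

### 3.1 Where the logarithm comes from

In Theorem 6, the factor $\log K$ comes only from the set $A_1$ of isolated errors. We could check a vertex against its neighbors with $O(\log K)$ probes, but we can afford only $O(1)$ probes per vertex per round. We therefore screen all vertices cheaply and check only the survivors carefully.

Two problems remain. A vertex may always be offered the same neighbor, whose estimate may itself be wrong. Also, the time at which a vertex is tested determines its neighbors, so this time must not be correlated with the errors. A two-part test handles the first problem, and random scheduling handles the second.

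### 3.2 The Screening Algorithm

Assume $k\log k\le n$. Put
$$\delta=1-2\alpha,\quad\ell=\lceil8\delta^{-2}\rceil,\quad L=\lceil32\delta^{-2}\log K\rceil,\quad I=\lceil\log_2L\rceil,\quad n_i=\lceil2^{1-i}n\rceil.$$

The algorithm works in *phases* and uses only the even blocks. At the start $t$ of a phase, it freezes the output $g=g_t$ of Algorithm 1. An answer on $uv$ is a *conflict* if it differs from $g(u)\oplus g(v)$.

A *test* makes one probe per even block, always on the first suitable edge to appear, with ties broken in a fixed order. A suitable edge exists by $\tau$-connectivity. There are two kinds of test.

**Screening test $i$ of $v$.** Probe $\ell i$ edges incident to $v$. Their other endpoints are the *partners*. The vertex $v$ *survives* if more than half the answers are conflicts.

**Confirmation test of $v$.** Probe $L$ edges incident to $v$, and let $u$ be the most frequent partner, with ties broken in a fixed order. Then probe $L$ edges that have exactly one endpoint in $\{u,v\}$. For $w\in V$, let $\pi_w\in\{0,1\}^{2L}$ indicate the probes incident to $w$. Return $1-g(v)$ if the vector of conflicts is strictly closer to $\pi_v$, in Hamming distance, than to $0$ and to every other $\pi_w$. Otherwise return $g(v)$.

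Tests run in *stages*. A stage has a fixed timetable of equally long *slots*, with $k$ slots running at a time. Its vertices are assigned to slots by a uniformly random injection. The edges probed by a test depend only on its vertex and its slot.

**Algorithm 2** (one phase; the current hypothesis is $h$, initially $x_0$)

1. Set $U_1=V$.
2. For $i=1,\dots,I$, run screening test $i$ on $U_i$, using $n_i$ slots. Let $U_{i+1}$ be the set of survivors. If there are more than $n_{i+1}$ of them, the stage *overflows* and we set $U_{i+1}=\emptyset$.
3. Let $Z=\{v:h(v)\ne g(v)\}$. If $|Z|>n/L$, *discard* it by setting $Z=\emptyset$.
4. Run confirmation tests on $Z\cup U_{I+1}$, using $2\lceil n/L\rceil$ slots. Let $h'(v)$ be the returned value for a tested vertex, and $g(v)$ for any other.
5. Output $h$ throughout the phase, and replace it by $h'$ at the end.

The number of even blocks in a phase is
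$$\sum_{i\le I}\ell i\lceil n_i/k\rceil+2L\big\lceil2\lceil n/L\rceil/k\big\rceil=O(n/k+L)=O(n/k).$$
So a phase lasts $O(n/K)$ steps.

### 3.3 Main Analysis

Fix a phase starting at time $t\le e^n$, and take $A,A_1,A_2$ from Theorem 6. Let $F$ be the set of vertices that flip during the phase. It is independent of the past, and $\Pr[v\in F]\le C/K$. Without noise, a probe whose endpoints avoid $F$ is a conflict exactly when just one endpoint is in $A$.

Given all the labels and all earlier stages, the slot of each tested vertex is uniform. The noise bits within one test are fresh and independent. Simultaneous tests may share an answer, but we never use independence between them.

By Theorem 6(a), $\Pr[|A|>n/\sqrt K]\le e^{-\sqrt K/2}\le1/K$. So for every event $\mathcal E$,
$$\mathbb E\big[|A|\mathbf 1_{\mathcal E}\big]\le\frac n{\sqrt K}\Pr[\mathcal E]+\frac nK.\tag{5}$$

**Lemma 8.** *For each $v$, the probability that $v$ receives a confirmation test which fails to return $x_t(v)$ is $O(1/K)$.*

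*Proof.* Fix a slot. The test of $v$ in this slot involves at most $2L+1$ vertices. Call it *regular* if at most one of them is in $A_1$ and at most $\delta L/8$ of its probes touch $A_2\cup F$. By Theorem 6(b) and Markov's inequality, it is irregular with probability at most
$$(2L+1)^2\eta^2+\frac{4L\cdot C/K}{\delta L/8}=O(1/K).$$
Since the slot is uniform, the same bound applies to the event that $v$ receives an irregular test.

In a regular test, $v\notin A_2\cup F$, because the first $L$ probes touch $v$. Let $\pi=\pi_w$ if some involved vertex $w$ lies in $A_1$, and let $\pi=0$ otherwise. The noiseless conflict vector is within distance $\delta L/8$ of $\pi$.

The pattern $\pi_v$ differs from every competing pattern in at least $L/2$ places. It differs from $\pi_u$ on each of the last $L$ probes. It differs from $0$, and from $\pi_w$ for $w\notin\{u,v\}$, on at least half of the first $L$ probes, since $u$ is the most frequent partner. In particular, $\pi=\pi_v$ exactly when $v\in A$.

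Compare $\pi$ with a pattern differing from it in $m\ge L/2$ places. In those places, the expected number of observed entries that agree with $\pi$ is at least $m/2+\delta m/4$. By Hoeffding's inequality, $\pi$ is strictly closer except with probability $e^{-\delta^2m/8}\le K^{-2}$. A union bound over at most $2L+1$ comparisons finishes the proof. ■

**Lemma 9.** *Let $\mu=\mathbb E\|h-x_t\|_1$. Then $\mathbb E\|h'-x_t\|_1\le\frac34\mu+O(n/K)$.*

*Proof.* By Lemma 8, confirmation tests contribute $O(n/K)$ expected errors. Every other error of $h'$ is an untested vertex of $A$. The vertices of $A_2\cup F$ contribute $O(n/K)$. The remaining vertices $v\in A_1\setminus F$ fall into two cases.

*Case 1: $h(v)=x_t(v)$.* Then $h(v)\ne g(v)$, so $v$ is untested only if $Z$ is discarded. By Markov's inequality, this has probability at most $L(\mu+\eta n)/n$. By (5), this case contributes at most
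$$\frac{L(\mu+\eta n)}{\sqrt K}+\frac nK\le\frac\mu4+O(n/K).$$

*Case 2: $h(v)\ne x_t(v)$.* Then $v$ is untested only if $v\notin U_{I+1}$.

Let $\xi$ be the sum, over stages $i\le I$ and vertices $w$, of the fraction of slots in which screening test $i$ of $w$ would touch $A\cup F$. We have
$$\mathbb E\xi\le n\sum_{i\le I}(\ell i+1)(\eta+C/K)\le nK^{-3/4}.$$
So $\Pr[\xi>nK^{-1/4}]\le K^{-1/2}$, and by (5) this event contributes at most $2n/K$ errors.

Next, consider the event that $v\in A_1$ and some screening test of $v$ has a partner in $A\cup F$. By Theorem 6(b) and the independence of $F$ from the past, its probability is at most
$$\sum_{i\le I}\ell i\,(\eta^2+C\eta/K)\le1/K.$$
These events contribute at most $n/K$ errors.

Now condition on all the labels and on the history up to time $t$, and suppose $\xi\le nK^{-1/4}$. The probability that at least half of $\ell i$ answers are inverted is at most $e^{-\delta^2\ell i/2}\le32^{-i}$. Stage $i$ therefore has at most $n32^{-i}+\xi$ survivors in expectation. By Markov's inequality, some stage overflows with probability at most
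$$\sum_{i\le I}2^i\big(32^{-i}+K^{-1/4}\big)\le\tfrac1{15}+4LK^{-1/4}\le\tfrac14.$$
A vertex $v\in A_1\setminus F$ is eliminated by a test whose partners avoid $A\cup F$ with probability at most $\sum_i32^{-i}\le\frac14$.

Apart from the events already counted, each vertex in Case 2 is thus missed with conditional probability at most $\frac12$. The expected number of such vertices is at most $\mu$. So Case 2 contributes at most $\mu/2+O(n/K)$. ■

**Theorem 10.** *Let $k\log k\le n$. There is an algorithm with $k$ probes per step which, on every oblivious $\tau$-connected sequence, satisfies*
$$\mathbb E\|h_t-x_t\|_1=O(\tau n/k)\qquad\text{for every }t\le e^n.$$
*Step $t$ takes time polynomial in $n$ and $t$.*

*Proof.* Run Algorithm 1 in the odd blocks and Algorithm 2 in the even blocks. Let $\mu_r$ be the expected error at the start of phase $r$. Then $\mu_1=0$. Lemma 9 and $\mathbb E|F|=O(n/K)$ give
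$$\mu_{r+1}\le\tfrac34\mu_r+O(n/K).$$
So $\mu_r=O(n/K)$ for every phase starting by time $e^n$. During a phase, the expected error grows by at most $\mathbb E|F|$.

For the running time, use the implementation of Theorem 7. Except with probability $1/n$, it agrees with an exact execution of Algorithm 1 under an allowed tie-breaking rule. This adds at most $1\le n/K$ to the expected error. ■

## 4 Label-Dependent Topologies

### 4.1 The model

The label process has an equivalent description. At each step, each vertex is *refreshed* independently with probability $1/n$, and a refreshed vertex receives a new uniform label.

Let $G_t$ be the path that lists the vertices by the time of their last refresh. Vertices never refreshed come first, and ties are broken by index. Thus refreshed vertices move to the end of the path. Every $G_t$ is connected, and $O(1)$ edges change per step in expectation.

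If these paths were driven by an independent copy of the refresh process, Theorem 10 would give $O(n/k)$ errors. In the next theorem, the labels and the graphs each have the same law as in that situation. Only their joint law differs.

### 4.2 Main Analysis

**Theorem 11.** *For every $\varepsilon>0$ there are $\gamma,L>0$, depending on $\varepsilon$ and $\alpha$, such that the following holds for large $n$. On the paths of Section 4.1, every algorithm with $k\le\gamma\log n$ has at least $(\frac12-\varepsilon)n$ expected errors at every time $t\ge Ln$.*

*Proof.* Choose an integer $L\ge2$ with $e^{-(L-1)}\le\varepsilon$. Call a step $s\in(t-Ln,\,t-(L-1)n]$ *special* if exactly two vertices are refreshed at $s$ and neither is refreshed again by time $t$. Let $m$ be the number of special steps. Then
$$\mathbb Em\ge(1-o(1))\frac n{2e}e^{-2L}.$$
Resampling the refresh history of one vertex can change the status of a step only if that vertex is refreshed at that step in the old or the new history. The number of such steps in the window has second moment $O(1)$. The Efron–Stein inequality gives $\operatorname{Var}m=O(n)$. Hence $m\ge\beta n$ with probability $1-o(1)$, where $\beta=e^{-2L}/6$.

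Condition on all refresh times up to $t$, and reveal them to the algorithm. Number the refresh events by time and then by vertex index, and let $z_1,z_2,\dots$ be the labels they assign. Put $z_0=0$ and $d_i=z_i\oplus z_{i-1}$. The bits $d_i$ are independent and uniform. If events $i-1$ and $i$ form a special step, call $d_i$ *special*. Reveal all the other bits $d_i$.

Consider an edge of one of $G_1,\dots,G_t$ whose endpoints were last refreshed in events $i'\le i''$, where a vertex never refreshed has index $0$. Up to a known constant, its parity is $d_{i'+1}\oplus\dots\oplus d_{i''}$.

Suppose this sum contains a special bit $d_i$. Then events $i-1$ and $i$ have already occurred, and neither of their vertices has been refreshed since. The endpoints of the edge are consecutive in the path, so $i'=i-1$ and $i''=i$. Hence every probe either carries no information about the special bits, or is a noisy copy of exactly one of them. Probes of the second kind occur only in the last $Ln$ steps, so there are at most $kLn$ of them.

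Even with adaptive probing, the likelihood factors over the special bits. So they are independent given the transcript. Put $r=\alpha/(1-\alpha)$. A bit probed $q$ times has posterior odds between $r^q$ and $r^{-q}$. Its *bias*, the absolute difference of its two posterior probabilities, is therefore at most $1-r^q$.

Let $q_1,\dots,q_m$ be the probe counts. When $m\ge\beta n$, convexity shows that the XOR of all special bits has bias at most
$$\prod_{i=1}^m(1-r^{q_i})\le\exp\big(-m\,r^{kLn/m}\big)\le\exp\big(-\beta n\,r^{kL/\beta}\big).$$
For $\gamma=\beta/(2L\log(1/r))$, this is at most $e^{-\beta\sqrt n}$.

Every vertex refreshed after time $t-(L-1)n$ has, at time $t$, a label equal to this XOR plus a revealed bit. So its hypothesis is wrong with conditional probability at least $\frac12-o(1)$. The expected number of such vertices is at least $(1-e^{-(L-1)})n\ge(1-\varepsilon)n$. The expected error is therefore at least $\frac12(1-\varepsilon)n-o(n)$. ■

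### 4.3 Discussion

Suppose every graph is connected and the sequence is oblivious. Then Theorems 1 and 10 show that the optimal error is $\Theta(n/k)$ in their common range, however the graph changes. A simple dependence on the labels raises the number of probes needed for nontrivial accuracy from $O(1)$ to $\Omega(\log n)$.

Three questions remain open. We prove no upper bound for label-dependent sequences, and do not know whether $O(\log n)$ probes always suffice when every graph is connected. Our optimal bound holds in expectation, while our tail bound loses a factor $\log K$. Finally, our decoder stores the entire history, and it would be useful to make its time per step independent of $t$.

## 5 Appendix

**Theorem 12** (Steiner tree rounding [14, 15]). *Let $H$ be a connected graph with root $\rho$ and a set $Y$ of terminals. Let $z\ge0$ be a rational vector on the edges such that $z(\partial S)\ge1$ whenever $S$ meets $Y$ and avoids $\rho$. One can compute in polynomial time a distribution on trees containing $Y\cup\{\rho\}$ in which each edge $e$ appears with probability at most $2z_e$.*

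*Proof.* The hypothesis says that $z$ is feasible for the cut relaxation of the Steiner tree problem. For every nonnegative cost vector, the algorithm of [14] finds a Steiner tree of cost at most twice the optimum of this relaxation. By [15], such an algorithm yields in polynomial time a convex combination of Steiner trees that is dominated coordinatewise by $2z$. ■
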